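# Which Network Architectures Can Learn?

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify feed-forward architectures by whether the functions they compute can be learned. For families of bounded fan-in that are closed under pruning, of any depth, there is exactly one obstruction: a sparse form of the network with one hidden layer, which we call a comb.

A family that omits some comb is learnable in polynomial time. Its members can also be enlarged so that finding node functions to fit given data takes polynomial time. A family that contains every comb is as hard to learn as DNF, however it is enlarged.

The proof rests on a structure theorem for acyclic graphs with polynomial bounds. These bounds also locate the boundary of quasi-polynomial learning for families that are not closed.

## 1 Introduction

Judd [Jud88] defined *loading* as the problem of choosing node functions so that a given network reproduces given data. He proved it NP-complete and identified a tractable class of shallow networks, defined by tree-width. He ended by calling for a theory of tractable cases from which rules for network design could be read.

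Two things make such a theory difficult. A hardness proof normally chooses its own wiring, and says little about the wiring a designer has chosen. A designer who meets a hard instance can also add nodes, which sometimes removes the difficulty. We therefore ask, of an arbitrary family of wiring diagrams, whether its difficulty survives enlargement and every other change of representation.

The answer depends on one number, the *hidden width*. It is the largest $k$ for which the wiring can collect $k$ groups of $k$ inputs separately and then combine the results. A large hidden width makes learning hard, by a simple reduction. Our main work is the converse. Every network of small fan-in and small hidden width, however deep and tangled, has a nearly serial structure that a learner can exploit.

The algorithms and reductions are unconditional. Hardness assumptions are used only to conclude that the hard side is really hard.

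## 2 Relationship to Earlier Work

Judd requires the data to be stored in a specified network. Valiant's model [Val84], in its representation-independent form, accepts any efficient predictor. Loading after enlargement lies between the two, and we show that on closed families it has the same boundary as Valiant's model.

Earlier lower bounds treat particular shapes. Loading is hard for three-node networks [BR92] and for certain deep networks [Ším94]. Learning is hard, under suitable assumptions, for formulas [KV94], two-layer threshold networks [KS09] and DNF [DS16, DV21, Var26].

Earlier algorithms also treat particular cases. Larger hypotheses help for $k$-term DNF [PV88] and for polynomial networks [LSS14]. Constant-size ReLU architectures can be replaced by larger ones that are efficiently trainable [BGR23]. Tree circuits can be learned under assumptions on the distribution [MS19]. We know of no earlier classification of all closed families of Boolean architectures. The model for such a statement is Grohe's theorem on constraint satisfaction [Gro07].

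Our algorithms adapt known methods for decision lists [Riv87], width-two branching programs [BTW98, BBTV97] and combinations of threshold functions [BRS95, FR96, KOS04]. The new ingredient is the structure theorem that makes these methods apply to every architecture of small hidden width. Its nearest relative is the Erdős–Pósa theorem for tripods [BHOP24], in which two single sources merge. Here two large trees of sources merge, and the bounds must be polynomial. We obtain them with the help of the confluent flow theorem of [CKL+07].

## 3 A Formalization of Loading and Learning

### 3.1 Tasks

We use Judd's terms. An *item* pairs a stimulus in $\{0,1\}^s$ with a response in $\{0,1,*\}^r$, where $*$ leaves a bit unconstrained. A *task* is a set of items. A network *performs* the task if it gives every specified response bit correctly.

### 3.2 Architectures

An *architecture* $A$ is a directed acyclic graph. Its vertices are called *posts*, and $|A|$ is their number. A set $S$ of $s\ge1$ posts without incoming edges are the *inputs*. The remaining posts are *nodes*, listed after the inputs in topological order as $v_1,\dots,v_n$. Some $r$ nodes are *outputs*.

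The *fan-in* is the largest in-degree, and the *depth* is the largest number of nodes on a path. The *cone* of an output consists of all posts with a path to it. Its *receptive field* is the set of inputs in the cone. Paths may have length zero, and "disjoint" means vertex-disjoint.

A *minor* of $A$ is obtained by repeating these operations:

- delete an edge or a post;
- cease to regard a node as an output;
- contract an edge $(u,v)$ into $u$, where $v$ has no other incoming edge and at most one outgoing edge. If $v$ is an output, $u$ must be a non-output node, and it takes over that role.

A family is *closed* if it contains all minors of its members. An *enlargement* of $A$ is an architecture with the same inputs and the same number of outputs that has $A$ as a minor.

### 3.3 Node Functions

A *configuration* gives each node a Boolean function of its predecessors, drawn from a set $\mathcal F$. We assume that $\mathcal F$ contains the AND and the OR of every set of literals, including constants and single literals. We also assume that it is closed under permuting arguments and adding ignored ones. The linear threshold functions qualify, as does the set of all Boolean functions. An enlargement of $A$ can then perform every task that $A$ can.

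A threshold function has *weight* at most $W$ if it can be written as $[\sum_i w_iz_i\ge\theta]$ with integers satisfying $|\theta|+\sum_i|w_i|\le W$.

### 3.4 The Computational Problems

The *loading* problem is the following.

**Instance:** An architecture $A$ and a task $T$.

**Question:** Produce a configuration of $A$ that performs $T$, or report that there is none.

A family is *loadable after enlargement* if two things can be done in polynomial time: constructing from each member $A$ an enlargement $A^*$ of bounded fan-in, and solving the loading problem for $A^*$ and any task. The enlargement is fixed before the task is seen.

The *learning* problem is the following.

**Instance:** An architecture $A$, an output $o$, and $\varepsilon,\delta>0$. Stimuli are drawn independently from an unknown distribution and labelled with the value of $o$ in an unknown configuration.

**Question:** With probability at least $1-\delta$, produce any circuit that predicts the label with error at most $\varepsilon$.

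We treat one output at a time because a task can conceal the others. Running times for learning omit factors polynomial in $|A|$, $1/\varepsilon$ and $1/\delta$.

## 4 Complexity Results

**Definition** An *in-tree* is a subgraph with a root, in which the root has no outgoing edge and every other post has exactly one. The *children* of a post $w$ are its predecessors in the tree. The *subtree at* $w$ consists of the posts whose route to the root contains $w$. The *intake* of a tree is the number of inputs in it.

**Definition** A *$k$-layer* is an in-tree, rooted at an output, that has $k$ disjoint subtrees of intake at least $k$. The *hidden width* $\mathrm{hw}(A)$ is the largest $k$ for which $A$ contains a $k$-layer, or $0$ if there is none.

**Definition** For $k\ge2$, a *chain* on posts $w_1,\dots,w_k$ consists of nodes $u_2,\dots,u_k$. The node $u_2$ reads $w_1$ and $w_2$, and each later $u_i$ reads $u_{i-1}$ and $w_i$. The *comb* $H_k$ consists of $k$ disjoint chains, each on $k$ inputs, and a further chain on their last nodes. The last node of that chain is the output.

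**Theorem 1** *Let $\mathcal A$ be a closed family of bounded fan-in.*

*(a) If $\mathcal A$ omits some comb, then $\mathcal A$ is learnable in polynomial time and is loadable after enlargement.*

*(b) If $\mathcal A$ contains every comb, then either property would give a polynomial-time PAC algorithm for DNF.*

*Case (a) holds exactly when $\mathcal A$ has bounded hidden width.*

No such algorithm for DNF exists if there are local pseudorandom generators of every polynomial stretch [DV21], or if learning with errors is subexponentially hard in the sense of [Var26]. Under either assumption, omitting a comb, learnability and loadability after enlargement are equivalent.

This boundary differs from Judd's tree-width boundary. His NP-complete architectures of depth 2 and fan-in 3 fall under (a). So do arbitrarily long serial networks in which each node reads the previous node and one input, with inputs repeated in any order. The combs fall under (b), although each is a tree with one output.

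The enlargement in (a) is needed even for the simplest deep networks.

**Theorem 2** *Let all Boolean node functions be allowed. Deciding whether a task can be loaded is NP-complete for every closed family of bounded fan-in whose receptive fields are unbounded.*

We next remove the requirement that the family be closed.

**Theorem 3** *Let $A$ be any architecture and let $k=\max(2,\mathrm{hw}(A)+1)$.*

*(a) If the fan-in is at most $\Delta$, then $A$ is learnable in time $(2s)^{(k\Delta)^{O(1)}}$, whatever its depth and node functions.*

*(b) If the depth is at most $D$ and the nodes are thresholds of weight at most $W\ge2$, then $A$ is learnable in time $(2s)^{(kD\log W)^{O(D)}}$, whatever its fan-in.*

*(c) If $\mathrm{hw}(A)\ge2m\ge2$, then fixed literals and constants can be placed on the inputs so that one output can compute every DNF with at most $m$ terms on $m$ variables.*

To match these bounds we use stronger assumptions than Theorem 1 needs. Each asserts the existence of a constant $\gamma>0$.

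- **(H1)** For all large $m$, no randomized circuit of size $2^{m^\gamma}$ learns $m$-term DNF on $m$ variables with $\varepsilon=\delta=1/10$.
- **(H2)** For all large $\kappa$, no circuit of size $2^{\kappa^\gamma}$ can, from the public key and a ciphertext, guess with probability $3/4$ a random bit encrypted in Regev's cryptosystem of dimension $\kappa$ [Reg09].

In (H2) the modulus is polynomial, and the parameters are chosen so that all but a negligible fraction of keys decrypt without error; see [Var26, §4]. It follows from subexponential hardness of learning with errors against circuits. We do not derive (H1) from a standard assumption.

**Corollary** *Let $\mathcal A$ be any family of one of the following kinds:*

*(i) polylogarithmic fan-in and any depth;*

*(ii) bounded depth, any fan-in, and threshold nodes with a weight bound $W$ satisfying $2|A|\le W\le|A|^{O(1)}$.*

*Assume (H1) in case (i), and either (H1) or (H2) in case (ii). Then $\mathcal A$ is learnable in quasi-polynomial time if and only if $\mathrm{hw}(A)\le(\log|A|)^{O(1)}$ throughout $\mathcal A$.*

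The algorithms for deep networks come from a statement about graphs alone.

**Definition** For a set $X$ of nodes and a post $v$, let $I_X(v)$ be the set of inputs having a path to $v$ with no interior post in $X$. Write $I(v)$ for $I_\emptyset(v)$.

**Theorem 4** *Let $A$ have fan-in at most $\Delta$ and no $k$-layer, where $k\ge2$. Put $L=864k^4+2\Delta k$. The cone of each output contains a set $X$ of fewer than $k(12k+\Delta)$ nodes such that every node $v$ of the cone satisfies one of the following:*

- $|I_X(v)|\le L$;
- $|I_{X\cup\{u\}}(v)|\le L$ *for some earlier node $u$ of the cone.*

Thus, apart from a few signals shared by the whole cone, each node depends on one earlier node and a few inputs. Neither bound involves the size or depth of the network.

All proofs are in the Appendix.

## 5 Conclusions

For closed families of bounded fan-in, the design rule that Judd sought has a short form: the wiring must not contain a large hidden layer. If it obeys the rule, any difficulty in loading can be removed by adding polynomially many nodes. If it does not, no change of representation helps unless DNF is easy. Efficient learning on such a wiring must then rely on restrictions on the tasks or their distribution.

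The exponents in our algorithms are large, and we have not tried to reduce them. We have not classified loading without enlargement when receptive fields are bounded. For threshold nodes of unbounded fan-in, our classification concerns bounded depth and quasi-polynomial time. A polynomial-time version would have to settle the learnability of intersections of two halfspaces.

## Appendix: Proofs

In A.1–A.4 we fix an output $o$ and replace $A$ by its cone. We assume that there is no $k$-layer, where $k\ge2$.

We often build trees as follows. If every post of a set except one chooses a successor in that set, then by acyclicity the chosen edges form an in-tree rooted at the exceptional post.

### A.1 What Can Cross a Cut

Besides Menger's theorem we use two published results.

**Linkages** [Per68]. Fix a vertex set $Z$ in a digraph. Call a set *linked* if there are disjoint paths to $Z$, one starting at each of its members. The linked sets are the independent sets of a matroid.

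**Confluent flows** [CKL+07]. Consider a digraph with sinks and nonnegative vertex demands. Suppose all demand can be routed to the sinks with at most $c$ units passing through any vertex, sinks included. Then at least a third of the total demand can be routed under the same bound so that the flow leaving each vertex uses a single edge.

Put $B=144k^2$. The first lemma needs no bound on fan-in.

**Lemma 1** *Let $U\supseteq S$ be a set of posts that is closed under taking predecessors and does not contain $o$. Let $Z$ be the set of nodes in $U$ with a successor outside $U$. There is a set $Y\subseteq U$ of fewer than $12k$ nodes such that $|I_Y(z)|\le B$ for all $z\in Z-Y$.*

*Proof.* Put $K=6k$. Scan the nodes of $U$ in order. Maintain a set $M$ of *marked* nodes, a list of *chosen* nodes and a set $J$ of inputs, all initially empty. At a node $v$, do the following.

1. If $|I_M(v)-J|\ge K$, mark $v$.
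2. If $v$ was marked, and $v$ together with the chosen nodes is linked to $Z$, choose $v$. Select a minimal set of unmarked predecessors $u$ of $v$ whose sets $I_M(u)$ together contain at least $K$ inputs outside $J$. Call all these inputs *new for $v$*, and add them to $J$.

Stop if $12k$ nodes have been chosen.

The set $I_M(v)$ is the union of $I_M(u)$ over the unmarked predecessors $u$ of $v$, so the selection is possible. This set does not change after $v$ is scanned. Every input $u$, and every scanned unmarked node $u$, has $|I_M(u)-J|<K$. By minimality, each choice therefore adds fewer than $2K$ inputs to $J$.

*Suppose fewer than $12k$ nodes are chosen.* They form a maximal linked subset of $M$, hence one of maximum size. By Menger's theorem, a set $Y$ of fewer than $12k$ posts meets every path from $M$ to $Z$. Such paths consist of nodes of $U$, so we may take $Y$ among those nodes.

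Let $z\in Z-Y$. A path to $z$ that avoids $Y$ contains no marked node. Thus $z$ is unmarked and $I_Y(z)\subseteq I_M(z)$. Hence
$$|I_Y(z)|<K+|J|\le K+(12k-1)\,2K\le B,$$
as required.

*Suppose nodes $y_1,\dots,y_{12k}$ are chosen, in that order.* For each $y_i$ take $K$ of its new inputs. From each, fix a path that reaches a selected predecessor of $y_i$ through unmarked posts and then steps to $y_i$.

For $i<j$, a path for $y_i$ is disjoint from a path for $y_j$. Indeed, a common post precedes $y_j$, so it is unmarked and differs from $y_i$. Switching paths there shows that the input starting the second path lies in $I_M(u)$ for a selected predecessor $u$ of $y_i$. That input was then in $J$ before $y_j$ was scanned, which is impossible.

Take disjoint paths from the $y_i$ to $Z$, and make their ends the sinks. Send one unit from each of our $12kK$ inputs to its $y_i$ and onward along these paths, stopping at the first sink met. Each post carries at most $K$ units on the first part of these routes and $K$ on the second.

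The confluent flow theorem gives $12k$ disjoint in-trees, rooted at the sinks, that together deliver at least $4kK=24k^2$ units. Each delivers at most $2K$ units, and at most its intake. If fewer than $k$ of them had intake at least $k$, the total would be at most
$$(k-1)\,2K+12k(k-1)<24k^2.$$

So there are $k$ disjoint in-trees of intake at least $k$ with roots in $Z$. They lie in $U$. Let each root choose a successor outside $U$. Let each node outside $U$, except $o$, choose any successor, which is again outside $U$. The result is a $k$-layer, a contradiction. □

### A.2 Proof of Theorem 4

A *fork at $v$* is an in-tree rooted at $v$ in which two children of $v$ have subtrees of intake at least $k$. We *trim* a fork by keeping only the routes to $v$ from $k$ inputs in each of these two subtrees. Every post of a trimmed fork is reachable in it from an input, and its posts can be partitioned into $2k$ paths.

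**Lemma 2** *There are no $k-1$ disjoint forks.*

*Proof.* Given such forks, keep their edges. Let every post other than $o$ that still lacks an outgoing edge choose a successor. In the resulting in-tree, consider the posts whose subtrees have intake at least $k$. They form a tree containing $o$, in which each of the $k-1$ fork roots has at least two children. This tree has at least $k$ leaves. The subtrees at those leaves are disjoint, giving a $k$-layer. □

**Lemma 3** *In any architecture of fan-in at most $\Delta$, let $v$ be a node at which there is no fork. Then $|I(v)|\le2\Delta k$, or $|I_{\{u\}}(v)|\le2\Delta k$ for some earlier node $u$.*

*Proof.* Suppose $|I(v)|>2\Delta k$. Some predecessor of $v$ is then reached by at least $k$ inputs. Let $h$ be the first proper ancestor of $v$ with $|I(h)|\ge k$. It is a node, and $|I(h)|\le\Delta k$ by its choice.

Let $u$ be the last post other than $v$ that lies on every path from $h$ to $v$; possibly $u=h$. Suppose that $|I_{\{u\}}(v)|>2\Delta k$. We construct a fork at $v$.

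Fix a path from $h$ to $u$. This path and the ancestors of $h$ carry an in-tree $\tau_1$, rooted at $u$, of intake at least $k$.

There are more than $\Delta k$ inputs in $I_{\{u\}}(v)-I(h)$. From each, fix a path to $v$ avoiding $u$, and let $\Omega$ be the set of posts on these paths. The set $\Omega$ contains no ancestor of $h$, since its inputs lie outside $I(h)$. It also misses the fixed path from $h$ to $u$, since otherwise $h$ could reach $v$ without passing $u$. So $\Omega$ is disjoint from $\tau_1$.

If $u$ is a predecessor of $v$, take an in-tree on $\Omega$ rooted at $v$. One of the at most $\Delta$ children of $v$ has a subtree of intake at least $k$. That subtree and $\tau_1$ give a fork.

Otherwise, no single post separates $u$ from $v$, by the choice of $u$. Menger's theorem gives two paths from $u$ to $v$ with disjoint nonempty interiors $Q_1,Q_2$. These interiors come after $u$, so they avoid $\tau_1$. Form an in-tree on $\Omega\cup Q_1\cup Q_2$, rooted at $v$, in which the posts of each $Q_i$ follow their own path.

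Some child of $v$ has a subtree $\tau_2$ of intake at least $k$. Since $Q_1$ and $Q_2$ lie in the subtrees of different children, one of them avoids $\tau_2$. Extend $\tau_1$ along that one. Together with $\tau_2$ it gives a fork. □

*Proof of Theorem 4.* We build $X$ in rounds. At the start of a round we hold some disjoint trimmed forks, initially none. By Lemma 2 there are at most $k-2$ of them. Let $\Phi$ be their set of posts. Let $U$ consist of $S$ and all nodes up to and including the latest fork root, so that $\Phi\subseteq U$. All nodes of $U$ will already satisfy the theorem. If $o\in U$ we are finished.

Otherwise take $Z$ and $Y$ from Lemma 1, and add $Y$ to $X$. Let $G$ be the subgraph of $A-Y$ induced by the posts that have a path in $A-Y$ to a node outside $U$. It contains all nodes outside $U$, and every path of $A-Y$ that ends in $G$.

Every $w\in G\cap U$ satisfies $|I_Y(w)|\le B$. This is clear for an input. A node $w$ reaches some $z\in Z-Y$ in $A-Y$, and then $I_Y(w)\subseteq I_Y(z)$.

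Now put
$$J=\bigcup_{w\in\Phi\cap G}I_Y(w).$$
The set $\Phi-Y$ is covered by at most $2k(k-2)+12k\le6k^2$ paths of $A-Y$. Along each path the sets $I_Y(w)$ increase, so its contribution to $J$ is that of its last post in $G$. Hence
$$|J|\le6k^2B=864k^4.$$
Let $G'=G-J$. No input reaches $\Phi$ in $G'$, so every trimmed fork in $G'$ is disjoint from the forks we hold.

Go through the nodes $v$ outside $U$ in order. If $G'$ has no fork at $v$, apply Lemma 3 in $G'$. Restoring the inputs in $J$ gives
$$|I_Y(v)|\le L\qquad\text{or}\qquad|I_{Y\cup\{u\}}(v)|\le L$$
for some earlier node $u$. Enlarging $Y$ to $X$ only shrinks these sets, so $v$ satisfies the theorem.

At the first $v$ where $G'$ does have a fork, trim that fork and add it to our collection. Add to $X$ all nodes that are predecessors of $v$. Then $|I_X(v)|\le\Delta\le L$, and the next round begins. If there is no such $v$, we are finished.

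There are at most $k-1$ rounds, each adding fewer than $12k+\Delta$ nodes to $X$. □

### A.3 Algorithms for Deep Networks

Polynomials in this subsection are over $\mathbb F_2$. A *$d$-step* replaces a function $g$ by $pg\oplus q$, where $p$ and $q$ depend on a common set of at most $d$ variables. Every Boolean function of $g$ and $d$ variables has this form. A *$d$-program* is a function obtained from a constant by $d$-steps.

**Lemma 4** *With $X$ and $L$ as in Theorem 4, the function at $o$ in any configuration is computed by a decision tree of depth at most $|X|+1$ whose queries are $L$-programs.*

*Proof.* For $\alpha\in\{0,1\}^X$, let $g_v^\alpha$ be the function at $v$ when every edge leaving each $w\in X$ is made to carry $\alpha_w$. By Theorem 4, it is determined by at most $L$ inputs and at most one earlier function $g_u^\alpha$. By induction it is an $L$-program.

The tree finds the true values of the nodes in $X$ in order, and then that of $o$. To find the value of $v$, it queries $g_v^\alpha$ for any $\alpha$ that agrees with the answers so far. This is correct because only earlier members of $X$ affect $v$. □

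We define two classes of functions $f$, each by a condition required of every nonempty $\Sigma\subseteq\{0,1\}^s$.

- $f\in\mathcal D_d$ if there is a conjunction $c$ of at most $d$ literals, true somewhere on $\Sigma$, such that $f$ agrees with a polynomial of degree at most $d$ on $\Sigma\cap\{c=1\}$.
- $f\in\mathcal P_d$ if there is a polynomial $p$ of degree at most $d$, nonzero somewhere on $\Sigma$, such that $f$ is constant on $\Sigma\cap\{p=1\}$.

**Lemma 5**

*(i) $\mathcal D_d$ contains the constants and is closed under $d$-steps.*

*(ii) Every Boolean function of $t$ members of $\mathcal D_d$ is in $\mathcal D_{td}$.*

*(iii) A decision tree of depth $b$ with queries in $\mathcal D_d$ computes a member of $\mathcal P_{2bd}$.*

*Proof.* (i) Constants are immediate. Let $f=pg\oplus q$ with $g\in\mathcal D_d$. If $p$ vanishes at some point of $\Sigma$, let $c$ fix the variables of the step as they are at that point. Then $f=q$ wherever $c$ holds. Otherwise $f=g\oplus q$ throughout $\Sigma$, and the conjunction for $g$ serves.

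(ii) Apply the definition to the $t$ functions in turn, each time restricting $\Sigma$ by the conjunction obtained. On the final nonempty set, all $t$ functions agree with polynomials of degree at most $d$. Any Boolean function of them has degree at most $td$ there.

(iii) Take a conjunction $c$ and a polynomial $q$ for the query at the root. One of $cq$ and $c(1\oplus q)$ is nonzero somewhere on $\Sigma$, and the query is constant on the part of $\Sigma$ where it is nonzero. Restrict to that part and continue down the tree. The product of the polynomials chosen is the required $p$. □

We use the standard sample bound [BEHW89]. For a finite hypothesis class $\mathcal H$, a sample of size $\varepsilon^{-1}\ln(|\mathcal H|/\delta)$ ensures, with probability $1-\delta$, that every consistent member has error at most $\varepsilon$.

*Proof of Theorem 3(a).* By Lemmas 4 and 5, the target is in $\mathcal P_d$ for $d=2Lk(12k+\Delta)$.

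While examples remain, find a polynomial $p$ of degree at most $d$ that vanishes on all remaining examples of one label but not on all remaining examples. One exists by the definition of $\mathcal P_d$. Linear algebra on at most $N=(s+1)^d$ monomials finds it. Append to a decision list the rule "if $p=1$, give the other label", and discard the examples it covers.

Each polynomial is nonzero at an example where all earlier ones vanish. They are therefore linearly independent, and there are at most $N$ rules. There are $2^{O(N^2)}$ such lists, so the sample bound applies. □

**Lemma 6** *Every family of bounded fan-in and bounded hidden width is loadable after enlargement.*

*Proof.* By Lemmas 4 and 5, there is a constant $d$ such that every output of every configured member computes a function in $\mathcal D_d$. If $d>s$, replace $d$ by $s$, since every function is in $\mathcal D_s$.

A *block* is a constant-size architecture of fan-in two that can compute every Boolean function of one state bit and $d$ inputs. The wiring of a full disjunctive normal form will do. A *sweep* is a series of blocks, one for each set of $d$ inputs, in which each block passes its result to the next as the state.

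Put $N=(2s+1)^d$. After each output of $A$, append a separate tail of $2N$ sweeps, and move the output to the end of the tail. This is an enlargement $A^*$ of polynomial size. By Lemma 5(i), every output of $A^*$ computes a function in $\mathcal D_d$ under every configuration.

To load a task, treat each output separately, keeping the items that specify its bit. While items remain, search for a conjunction $c_j$ of at most $d$ literals and a polynomial $q_j$ of degree at most $d$ such that:

- some remaining item satisfies $c_j$;
- $q_j$ is correct on all remaining items that satisfy $c_j$.

Then discard those items. The search takes polynomial time, by enumerating conjunctions and solving linear equations. If it fails, no member of $\mathcal D_d$ fits the remaining items, so $A^*$ cannot perform the task.

Otherwise we obtain $(c_1,q_1),\dots,(c_t,q_t)$. No conjunction repeats, so $t\le N$. Put $q_0=0$. For $j=t,t-1,\dots,1$, use two sweeps to update the state $y$ by
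$$y\leftarrow y\wedge\neg c_j,\qquad y\leftarrow y\oplus q_j\oplus q_{j-1}.$$
The first update needs one block. For the second, assign each monomial to a block that reads its variables. Unused blocks copy the state.

An item discarded at stage $j$ satisfies $c_j$ and none of $c_1,\dots,c_{j-1}$. Its last reset is therefore at $c_j$, and the later additions telescope to $q_j$. The output is correct however the original nodes are configured. □

### A.4 Proof of Theorem 3(b)

The *level* of a node is the largest number of nodes on a path ending there. We may assume that $o$ has level $D$; it is the only node of that level in its cone.

For each $j<D$, apply Lemma 1 with $U$ consisting of $S$ and the nodes of level at most $j$. Every node of level $j$ lies in the corresponding set $Z$. Let $X$ consist of $o$ and all the sets $Y$ obtained. Then $|X|\le\xi:=12kD$, and $|I_X(u)|\le B$ for every post $u\notin X$.

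Let $\alpha$ assign values to the members of $X$ of level at most $j$. Let $f^\alpha$ be the output when those nodes are frozen at those values. By downward induction on $j$, we construct a real polynomial $\Psi^\alpha$ of degree at most $e_j$ such that, on the Boolean cube:

- $\Psi^\alpha$ takes nonzero integer values of magnitude at most $2^{e_j}$;
- $\Psi^\alpha$ is positive exactly where $f^\alpha=1$.

For $j=D$ the output is frozen, and $e_D=1$ suffices.

Now let $\alpha$ freeze the members of $X$ below level $j$, and let $w_1,\dots,w_t$ be its members of level $j$. Each predecessor of $w_i$ is frozen or depends on at most $B$ inputs. Let $\pi_i$ be $1$ plus twice the difference between the weighted sum at $w_i$ and its threshold. This is a polynomial of degree at most $B$. It takes odd values of magnitude at most $3W$, and it is positive exactly when $w_i$ has value $1$.

Following [BRS95], put $g=\lceil\log_2 3W\rceil$, $\ell=\xi+e_j$ and
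$$\nu(y)=\prod_{a=0}^{g}(y+2^a)^{2\ell}.$$
For $1\le y\le3W$ we have $\nu(y)\ge1$ and $0\le\nu(-y)\le9^{-\ell}\nu(y)$. Indeed, $|y-2^a|\le y+2^a$ for every $a$, and the inequality improves by a factor of $3$ when $2^a\le y<2^{a+1}$. Define
$$\Psi^\alpha=\sum_{\beta\in\{0,1\}^t}\Psi^{\alpha,\beta}\prod_{i=1}^t\nu\big((2\beta_i-1)\pi_i\big).$$

Fix a stimulus. Let $\beta$ be the actual values of the $w_i$, and let $\Pi\ge1$ be the product in its term. That term has magnitude at least $\Pi$ and has the correct sign. The other terms together have magnitude at most $2^{\xi+e_j}9^{-\ell}\Pi<\Pi$. So $\Psi^\alpha$ is a nonzero integer of the correct sign.

Its degree is at most $e_j+2\ell(g+1)\xi B$. The logarithm of its magnitude is at most $\xi+e_j+2\ell(g+1)^2\xi$. We may thus take $e_{j-1}=e_j\,(kD\log W)^{O(1)}$.

At $j=0$, the target is the sign of a polynomial of degree $(kD\log W)^{O(D)}$. It is therefore a halfspace in the monomials up to that degree, and is learned by linear programming [BEHW89]. □

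### A.5 Hardness and the Classification

*Proof of Theorem 3(c).* We duplicate variables as in [KLPV87]. Take a $2m$-layer and $m$ of its disjoint subtrees. In each subtree, place all $2m$ literals on distinct inputs. Set the other inputs to $0$.

Given a DNF, assign each term its own subtree. Each node of that subtree takes the AND of those children that are nodes or that carry a literal of the term. The root of the subtree then computes the term. Each later node on the routes from these roots to the output takes the OR of its children on those routes. □

**Lemma 7** *Let $A$ have fan-in at most $\Delta$, where $\Delta,k\ge2$. If some receptive field has at least $\Delta^k$ inputs, then the chain on $k$ inputs, with its last node as output, is a minor of $A$. If $\mathrm{hw}(A)\ge\Delta^k$, then $H_k$ is a minor of $A$.*

*Proof.* Consider an in-tree in $A$ with at least $\Delta^k$ leaves. Walk from the root to a leaf, always moving to a child whose subtree has the most leaves. The number of leaves falls only at a branching post, and by a factor of at most $\Delta$. The walk therefore meets at least $k$ branching posts.

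Keep the walk and, at $k-1$ of these posts, one side path from a leaf. Contracting the nodes with one incoming edge leaves a chain on $k$ of the leaves.

For the first claim, use a tree whose leaves are the receptive field. For the second, take a $\Delta^k$-layer. Apply the argument to the routes from the roots of its subtrees to the output. Then apply it to the routes from the inputs within each of the $k$ subtrees retained. In both cases, first delete everything else and discard the other output roles. □

*Proof of Theorem 1.* If $\mathcal A$ omits $H_k$, its hidden width is below $\Delta^k$ by Lemma 7. Theorem 3(a) and Lemma 6 then give (a). Since $\mathrm{hw}(H_k)\ge k$, a family containing every comb has unbounded hidden width.

For (b), the comb $H_{2m}$ has size $O(m^2)$ and an explicit $2m$-layer. By Theorem 3(c), a polynomial-time learner for combs gives one for DNF.

If instead $\mathcal A$ is loadable after enlargement, then $H_{2m}^*$ has polynomial size and bounded fan-in. It thus has $2^{m^{O(1)}}$ configurations. It can perform every sample labelled by a configuration of $H_{2m}$. Loading a sample of polynomial size therefore learns the comb, by the sample bound. □

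*Proof of Theorem 2.* Truth tables for the nodes are a certificate, so the problem is in NP. By Lemma 7 the family contains every chain on distinct inputs. We reduce from 3-SAT.

The inputs of the chain are, in order: an input $z$, one input for each literal $\ell$, and an input $p_x$ for each variable $x$. Regard $z$ as the initial state. Every later input has its own node, which updates the state. Write a stimulus as its set of $1$s. The task is
$$\emptyset\mapsto0,\quad\{z\}\mapsto1,\quad\{\ell\}\mapsto0,\quad\{z,x,p_x\}\mapsto1,\quad\{z,\bar x,p_x\}\mapsto0,\quad\{z\}\cup C\mapsto0,$$
for all literals $\ell$, variables $x$ and clauses $C$.

Given a satisfying assignment, let the node of each true literal reset the state to $0$ when its input is $1$. If $x$ is true, let the node of $p_x$ negate the state when its input is $1$. In all other cases let nodes copy the state. This configuration performs the task.

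Conversely, suppose the task is performed. By the first two items, every node permutes the two states when its own input is $0$. Since $\{\ell\}$ and $\emptyset$ have the same response, the node of $\ell$ emits the same value on both.

Call $\ell$ *resetting* if its node ignores the state when its input is $1$. If $\ell$ is not resetting, its node applies one of two permutations that agree on one state. The permutations are then equal, and the input $\ell$ has no effect. Comparing $\{z\}\cup C$ with $\{z\}$ shows that every clause contains a resetting literal.

If $\ell\in\{x,\bar x\}$ is resetting, its node emits the same value on $\{z,\ell,p_x\}$, $\{\ell\}$, $\emptyset$ and $\{p_x\}$. So $\{z,\ell,p_x\}$ and $\{p_x\}$ produce the same output. The task therefore prevents $x$ and $\bar x$ from both being resetting. Making the resetting literals true satisfies the formula. □

*Proof of the Corollary.* Sufficiency is Theorem 3(a) and (b). For necessity, suppose there is a quasi-polynomial learner.

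Under (H1), put $m=\lfloor\mathrm{hw}(A)/2\rfloor$. Hard-wire $A$ and the substitution of Theorem 3(c) into the learner. The AND and OR functions used have weight at most $2|A|$. We obtain a circuit of size $2^{(\log|A|)^{O(1)}}$ that learns $m$-term DNF on $m$ variables. Hence $m\le(\log|A|)^{O(1)}$.

Under (H2), we use the method of [KV94, KS09]. Let the depth be at most $D$, and suppose $\mathrm{hw}(A)\ge m^D$. A tree of depth at most $D$ with at least $m^D$ leaves has a node with at least $m$ children. Apply this to the routes from the subtrees of the layer to the output, and then to the routes from the inputs within each subtree. By letting intermediate nodes copy, $A$ can simulate a threshold of $m$ thresholds, each reading its own copy of $m$ bits.

Regev decryption applies a Boolean-valued function $\phi$ to a linear form $\Lambda$ in the ciphertext bits. The coefficients are nonnegative integers below the modulus, determined by the secret key. Since
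$$\phi(\Lambda)=\phi(0)+\sum_{t=1}^{\max\Lambda}\big(\phi(t)-\phi(t-1)\big)\,[\Lambda\ge t],$$
decryption is such a two-layer network, with weights at most $m\le|A|$, for some $m=\kappa^{O(1)}$.

Encryptions of random bits are labelled examples that can be generated from the public key. Running the learner on them with $\varepsilon=\delta=1/10$ predicts a fresh encrypted bit with probability above $3/4$ for large $\kappa$. The resulting circuit has size $2^{(\log|A|)^{O(1)}}$, and we may take $\kappa=\mathrm{hw}(A)^{\Omega(1)}$. By (H2), $\mathrm{hw}(A)\le(\log|A|)^{O(1)}$. □
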